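# A change-of-variables proof that NETS is unbiased

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the generalized Jarzynski equality behind the Non-Equilibrium Transport Sampler (NETS) of Albergo and Vanden-Eijnden. For a fixed realization of the noise, the sampler is an invertible map of $\mathbb R^d$. We show that the NETS weight is the ordinary importance weight of this map multiplied by an exponential martingale, which then averages out. The proof involves no partial differential equation and allows the diffusion coefficient to vanish. It also determines when the equality is true: it holds if and only if the sampler run with the reversed protocol does not explode. An example shows that this condition cannot be omitted.

## 1 Introduction

The purpose of this paper is to prove, by elementary means, that annealed Langevin dynamics with an added drift can be reweighted to sample its target exactly. This is the main result on NETS (Albergo & Vanden-Eijnden, 2024, Proposition 3). It goes back to Vaikuntanathan & Jarzynski (2008), and it extends the equality of Jarzynski (1997) that underlies annealed importance sampling (Neal, 2001).

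Without noise, the result is a change of variables. With noise, the usual proofs turn either to a parabolic equation or to a comparison of forward and backward path measures. Here we observe that the change of variables still works. The noise is additive, so each of its realizations defines the flow of an ordinary differential equation (ODE), and the Jacobian of this flow is explicit.

The **main contributions** are as follows:

- We prove the NETS identity with one use each of Liouville's formula, Itô's formula, and Girsanov's theorem in its bounded form. A single argument covers every diffusion coefficient $\varepsilon_t\ge0$.
- We assume nothing about the growth of the coefficients and obtain an exact formula for the weighted law of the walkers. The original statement leaves its conditions at infinity implicit. The formula supplies the necessary and sufficient one, so it covers every case in which that statement is true.
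- We recover the Kullback-Leibler (KL) bound and the inertial version of NETS in a few more lines.

### 1.1 Related work

**Proofs through parabolic equations.** Vaikuntanathan & Jarzynski (2008), following Hummer & Szabo (2001), note that the weighted density of the walkers and the unnormalized target solve the same Fokker-Planck equation with a sink, and they equate the two. Albergo & Vanden-Eijnden (2024) reach this equation through an extended phase space. The calculation is brief, but the conclusion rests on uniqueness for a possibly degenerate equation with unbounded coefficients, in a class that must be shown to contain the weighted density. Neither paper proves this step, and without a further hypothesis the conclusion can fail (Sec. 4.2). Ge & Jiang (2008) and Hartmann et al. (2019) use the backward equation instead. This requires regularity of a Feynman-Kac solution and an integration by parts on $\mathbb R^d$. The latter paper treats added drifts that are smooth and compactly supported. Our proof needs none of these steps.

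**Proofs through path measures.** Vargas et al. (2024) obtain the identity from a controlled version of the theorem of Crooks (1999); He et al. (2026) give a formulation for general Markov generators. For diffusions, this route applies Girsanov's theorem in both time directions relative to a reference process. It then converts backward stochastic integrals into forward ones and applies Itô's formula. The densities involved contain $1/\varepsilon_t$. We need no reference process or conversion formula, we change measure once, and we never divide by $\varepsilon_t$.

**Ideas we borrow.** The change of variables for deterministic dynamics is due to Jarzynski (1997; 2002); see also Chetrite & Gawędzki (2008, Example 10). Representing densities through inverse stochastic flows and their Jacobians is classical (Kunita, 1990; Constantin & Iyer, 2006), and Hodgkinson et al. (2021) fix the noise to treat a diffusion as a normalizing flow. The computation closest to ours is that of Huang et al. (2021), who combine a Feynman-Kac formula for the density with Girsanov's theorem to bound likelihoods. The link between explosion and loss of mass in Girsanov's formula is in McKean (1969, §3.7). The resulting correction is an instance of the absolute irreversibility of Murashita et al. (2014). Our contribution is to combine these ideas into a direct proof of the NETS identity.

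## 2 Methods

### 2.1 Setup and notations

Let $U_t(x)$ be a potential and $b_t(x)$ a velocity field on $[0,1]\times\mathbb R^d$, with $U$, $\partial_tU$, $\nabla U$, $\nabla\nabla U$, $b$ and $\nabla b$ continuous. Let $\varepsilon_t\ge0$ be an integrable function of time. We set
$$
Z_t=\int_{\mathbb R^d}e^{-U_t(x)}dx<\infty,\qquad \rho_t=Z_t^{-1}e^{-U_t},\qquad F_t=-\log Z_t,
$$
and abbreviate
$$
v_t=b_t-\varepsilon_t\nabla U_t,\qquad r_t=\nabla\cdot b_t-b_t\cdot\nabla U_t-\partial_tU_t. \tag{1}
$$
The NETS walker and its log-weight are defined by
$$
dX_t=v_t(X_t)\,dt+\sqrt{2\varepsilon_t}\,dW_t,\qquad A_t=\int_0^t r_s(X_s)\,ds, \tag{2}
$$
where $X_0\sim\rho_0$ is independent of the Wiener process $W$. The solution is unique up to its explosion time. A walker that has exploded contributes zero to all weighted averages. We write $(X^x,A^x)$ for the solution with $X_0=x$.

Fix $T\in(0,1]$, the case $T=0$ being trivial. The identities to be proven are
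$$
\int_{\mathbb R^d}h(x)\rho_T(x)\,dx=\frac{\mathbb E[e^{A_T}h(X_T)]}{\mathbb E[e^{A_T}]},\qquad \frac{Z_T}{Z_0}=\mathbb E[e^{A_T}], \tag{3}
$$
for every Borel function $h$ that is nonnegative or $\rho_T$-integrable. A bar denotes reversal of the protocol: $\bar f_s=f_{T-s}$.

### 2.2 Sampling without noise

Suppose for a moment that $\varepsilon_t=0$ and that $x\mapsto y=X^x_T$ is a bijection of $\mathbb R^d$. Its Jacobian is
$$
J(x)=\exp\int_0^T\nabla\cdot v_t(X_t^x)\,dt, \tag{4}
$$
and the chain rule for $U_t(X^x_t)$ gives $e^{A^x_T-U_0(x)}=e^{-U_T(y)}J(x)$. Multiplying by $h(y)$ and substituting $dy=J(x)\,dx$ yields (3).

### 2.3 Sampling with frozen noise

Now let $\varepsilon_t\ge0$ be arbitrary and fix the noise. The noise only translates the walkers, so (4) is still the Jacobian of $x\mapsto y=X^x_T$. Define $M(y)$ as the factor by which the previous relation fails:
$$
e^{A^x_T-U_0(x)}=e^{-U_T(y)}\,J(x)\,M(y). \tag{5}
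$$
To compute $M(y)$, we follow the trajectory back from $y$ and use Itô's formula in place of the chain rule. The drift term that appears is, directly from (1),
$$
-\partial_tU_t-v_t\cdot\nabla U_t+\varepsilon_t\Delta U_t=r_t-\nabla\cdot v_t+\varepsilon_t|\nabla U_t|^2. \tag{6}
$$
On the right, the first term integrates to $A_T$ and the second to $-\log J$. The third is the compensator that makes $M(y)$ a stochastic exponential. Whenever $M(y)$ has mean one, the substitution of Sec. 2.2 therefore gives (3) again.

### 2.4 Unbiasedness of NETS

To state the result without growth assumptions, consider the sampler run from $y$ with the reversed protocol,
$$
dY_s^y=-(\bar b_s+\bar\varepsilon_s\nabla\bar U_s)(Y_s^y)\,ds+\sqrt{2\bar\varepsilon_s}\,dB_s,\qquad Y^y_0=y, \tag{7}
$$
where $B$ is a Wiener process. Let $p_T(y)$ be the probability that $Y^y$ exists on all of $[0,T]$.

**Proposition 1 (NETS identity).** *For every Borel function $h\ge0$,*
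$$
\mathbb E[e^{A_T}h(X_T)]=\frac{Z_T}{Z_0}\int_{\mathbb R^d}h(y)\,p_T(y)\,\rho_T(y)\,dy. \tag{8}
$$
*In particular, the pair of identities (3) holds if and only if $p_T=1$ almost everywhere.*

The complete proof is in Appendix A.1. Taking $b=0$ gives Jarzynski's equality.

**Remark 1.** The usual non-explosion test applies. Suppose that, for some integrable $c_t\ge0$,
$$
x\cdot\big(b_t(x)+\varepsilon_t\nabla U_t(x)\big)\ge-c_t(1+|x|^2)\qquad\text{for all }t,x. \tag{9}
$$
Put $K_s=2\int_0^s(\bar c_u+d\,\bar\varepsilon_u)\,du$. By Itô's formula, $e^{-K_s}(1+|Y^y_s|^2)$, stopped when $|Y^y|$ reaches $n>|y|$, is a supermartingale. This level is thus reached by time $T$ with probability at most $e^{K_T}(1+|y|^2)/(1+n^2)$. Hence $p_T\equiv1$, and (3) holds for all $T$.

### 2.5 Control of the KL divergence

Since $p_T\le1$, formula (8) always gives an inequality. This is enough for the KL bound of Albergo & Vanden-Eijnden (2024, Proposition 5).

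**Proposition 2 (KL control).** *Assume that $X$ does not explode and that $F_t$ is absolutely continuous. Let $\hat\rho_T$ be the law of $X_T$. Then*
$$
D_{\rm KL}(\hat\rho_T\|\rho_T)\le\sqrt{TL},\qquad L=\int_0^T\mathbb E\big|r_t(X_t)+\partial_tF_t\big|^2dt. \tag{10}
$$

See Appendix A.2 for the proof. Here $L$ is the physics-informed loss used to train NETS, evaluated along the walkers. A perfect drift has $r_t+\partial_tF_t=0$, and then (10) shows that $X_T\sim\rho_T$ without reweighting.

## 3 Extensions and Generalizations

### 3.1 Matrix-valued diffusion

Proposition 1 remains true when $\varepsilon_t$ is a symmetric positive semidefinite matrix with integrable norm. The only change in the proof is in (6), where $\varepsilon_t\Delta U_t$ becomes $\operatorname{tr}(\varepsilon_t\nabla\nabla U_t)$ and $\varepsilon_t|\nabla U_t|^2$ becomes $\nabla U_t\cdot\varepsilon_t\nabla U_t$. In Remark 1, $d\,\bar\varepsilon_u$ becomes $\operatorname{tr}\bar\varepsilon_u$.

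### 3.2 Inertial NETS

Because the matrix may be singular, inertia is a special case. Let $\mu>0$, and let $\varepsilon_t>0$ be a scalar with $1/\varepsilon_t$ integrable. On the space of pairs $(x,q)$, take as potential, velocity field and diffusion matrix
$$
U_t(x)+\frac{|q|^2}{2\mu},\qquad \big(b_t(x)+q,\,-\mu\nabla U_t(x)\big),\qquad \operatorname{diag}\big(0,\ \mu^2\varepsilon_t^{-1}\mathrm{Id}\big).
$$
Then (2) becomes
$$
dX_t=(b_t(X_t)+Q_t)\,dt,\qquad dQ_t=-\mu\nabla U_t(X_t)\,dt-\mu\varepsilon_t^{-1}Q_t\,dt+\mu\sqrt{2\varepsilon_t^{-1}}\,dW_t,
$$
with $(X_0,Q_0)\sim\rho_0\otimes N(0,\mu\,\mathrm{Id})$. This is the inertial sampler of Albergo & Vanden-Eijnden (2024, Proposition 7). The two terms $\pm q\cdot\nabla U_t$ cancel in $r_t$, so the formula for the weight is unchanged, as is the ratio $Z_T/Z_0$. Thus (3) holds whenever the reversed dynamics does not explode, for instance when $b_t$ and $\nabla U_t$ grow at most linearly, uniformly in $t$.

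## 4 Examples

### 4.1 The NETS benchmarks

Condition (9) holds if $|b_t(x)|\le C(1+|x|)$ and $x\cdot\nabla U_t(x)\ge-C(1+|x|^2)$. The second bound is satisfied by each family of potentials tested by Albergo & Vanden-Eijnden (2024):

- For Gaussian and Student-t mixtures, $\nabla U_t$ is a convex combination of fields of at most linear growth.
- For lattice $\varphi^4$ theory, the quartic term contributes $4\lambda_t\sum_x\varphi_x^4\ge0$, and the rest is quadratic.
- For Neal's funnel, the only non-polynomial contribution is $(1-u/2)e^{-u}\sum_{i\ge1}x_i^2$ with $u=tx_0$, and $(1-u/2)e^{-u}$ is bounded below.

### 4.2 A drift for which the weights lose mass

Take $d=1$, $U_t(x)=x^2/2$, $b_t(x)=-x^3$, and a constant $\varepsilon\in[0,1]$. The walkers do not explode, since $x\,v_t(x)\le0$. The reversed dynamics has drift $y^3-\varepsilon y$.

If $\varepsilon=0$, then $Y^y_s=y/\sqrt{1-2sy^2}$, and (8) gives
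$$
\mathbb E[e^{A_1}]=\int_{|y|<1/\sqrt2}\rho_1(y)\,dy\approx0.52,\qquad\text{whereas } Z_1/Z_0=1.
$$

Noise does not remove the loss. The event $\sup_{s\le1}|\sqrt{2\varepsilon}B_s|\le1$ has positive probability. On this event, $V=Y^y-\sqrt{2\varepsilon}B$ satisfies
$$
\dot V\ge (V-1)^3-(V-1)\ge V^3/2\qquad\text{while }V\ge10.
$$
For $y\ge10$ it therefore explodes by time $y^{-2}$. Hence $p_1(y)<1$ for these $y$, and $\mathbb E[e^{A_1}]<1$.

So smoothness of the coefficients, global existence of the walkers and rapid decay of $b_te^{-U_t}$ do not together imply (3).

## A Appendix: Proofs of Sec. 2

Besides Itô's formula, the proof of Proposition 1 uses two textbook facts.

**Liouville's formula** (Hartman, 1964, Ch. V; for measurable time dependence, Bressan & Piccoli, 2007, Ch. 2). Let $f_t(z)$ be measurable in $t$ and $C^1$ in $z$, with $\sup_z(|f_t|+|\nabla f_t|)$ integrable on $[0,T]$. Then $\dot z_t=f_t(z_t)$ is uniquely solvable in both time directions, and $z_0\mapsto z_T$ is a $C^1$ diffeomorphism of $\mathbb R^d$ with Jacobian $\exp\int_0^T\nabla\cdot f_t(z_t)\,dt$.

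**Girsanov's theorem** (Karatzas & Shreve, 1991, §3.5). Let $B$ be a Wiener process, and let $\theta$ be progressively measurable with $\int_0^T|\theta_s|^2ds$ bounded by a constant. Then $\exp(-\int_0^T\theta_s\cdot dB_s-\frac12\int_0^T|\theta_s|^2ds)$ is the density of a probability measure under which $B_s+\int_0^s\theta_u\,du$ is a Wiener process on $[0,T]$.

### A.1 Proof of Proposition 1

For a path $\gamma$, let $\chi_n(\gamma)=1$ if $\gamma$ exists and stays in the ball $\{|x|<n\}$ throughout $[0,T]$, and let $\chi_n(\gamma)=0$ otherwise. By monotone convergence as $n\to\infty$, (8) follows from
$$
\int e^{-U_0(x)}\,\mathbb E\big[e^{A^x_T}h(X^x_T)\chi_n(X^x)\big]dx=\int e^{-U_T(y)}h(y)\,\mathbb E[\chi_n(Y^y)]\,dy. \tag{11}
$$
Both sides depend on $U$ and $b$ only inside the ball. After multiplying $U$ and $b$ by a smooth cutoff equal to one there, we may assume that they have compact support. The integrability of $e^{-U_t}$ plays no role in (11).

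*Change of variables.* Fix the continuous path $N_t=\int_0^t\sqrt{2\varepsilon_u}\,dW_u$. Then $X^x-N$ solves the ODE with field $v_t(\cdot+N_t)$. By Liouville's formula, $x\mapsto y=X^x_T$ is a diffeomorphism with Jacobian (4). Let $\xi^y_s=X^x_{T-s}$ be the trajectory that ends at $y$, read backward, and define $M(y)$ by (5). These objects depend continuously on $(y,N)$ by Gronwall's lemma, so they are jointly measurable. Substituting $dy=J(x)\,dx$ for each $N$ and using Tonelli's theorem, we find that the left side of (11) equals
$$
\int e^{-U_T(y)}h(y)\,\mathbb E\big[M(y)\chi_n(\xi^y)\big]dy. \tag{12}
$$

*Computation of $M$.* Now fix $y$. The process $B_s=W_{T-s}-W_T$ is a Wiener process, and $N_{T-s}-N_T=\int_0^s\sqrt{2\bar\varepsilon_u}\,dB_u$ because the integrand is deterministic. Reading the integral form of (2) backward gives
$$
\xi^y_s=y-\int_0^s\bar v_u(\xi^y_u)\,du+\int_0^s\sqrt{2\bar\varepsilon_u}\,dB_u. \tag{13}
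$$
This equation has a unique solution for each noise path, and $y$ is deterministic, so $\xi^y$ is adapted to $B$. Put $\theta_s=\sqrt{2\bar\varepsilon_s}\,\nabla\bar U_s(\xi^y_s)$ and $x=\xi^y_T$. Itô's formula for $\bar U_s(\xi^y_s)$, whose drift is (6) at $t=T-s$, gives
$$
U_0(x)-U_T(y)=A^x_T-\log J(x)+\frac12\int_0^T|\theta_s|^2ds+\int_0^T\theta_s\cdot dB_s.
$$
Comparing with (5), we have almost surely
$$
M(y)=\exp\Big(-\int_0^T\theta_s\cdot dB_s-\frac12\int_0^T|\theta_s|^2ds\Big).
$$

*Averaging.* Since $\nabla U$ is bounded and $\varepsilon$ is integrable, Girsanov's theorem applies. Under $M(y)\,d\mathbb P$, the drift in (13) becomes
$$
-\bar v_s-2\bar\varepsilon_s\nabla\bar U_s=-\bar b_s-\bar\varepsilon_s\nabla\bar U_s,
$$
so $\xi^y$ solves (7) and has the law of $Y^y$. Thus $\mathbb E[M(y)\chi_n(\xi^y)]=\mathbb E[\chi_n(Y^y)]$, and (12) is the right side of (11). This proves (8).

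If $p_T=1$ almost everywhere, applying (8) to $1$ and to the positive and negative parts of $h$ gives (3). Conversely, the second identity in (3) and formula (8) imply $\int(1-p_T)\rho_T\,dy=0$, so $p_T=1$ almost everywhere. $\square$

### A.2 Proof of Proposition 2

We use Jensen's inequality as in Vaikuntanathan & Jarzynski (2009). Assume $L<\infty$, and set
$$
S=A_T+F_T-F_0=\int_0^T\big(r_t(X_t)+\partial_tF_t\big)\,dt.
$$
By Cauchy-Schwarz, $\mathbb E|S|\le\sqrt{TL}$. For a bounded Borel function $g$, Jensen's inequality and (8) with $p_T\le1$ give
$$
\mathbb E[g(X_T)]+\mathbb E[S]\le\log\mathbb E\big[e^{S+g(X_T)}\big]\le\log\int e^{g}\rho_T\,dy.
$$
The Donsker-Varadhan formula (Dupuis & Ellis, 1997, Lemma 1.4.3) states that $D_{\rm KL}(\hat\rho_T\|\rho_T)$ is the supremum of $\mathbb E[g(X_T)]-\log\int e^g\rho_T\,dy$ over such $g$. It is therefore at most $-\mathbb E[S]\le\sqrt{TL}$. $\square$
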